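\documentclass[10pt, a4paper]{scrartcl}

\usepackage{latexsym, amssymb, amsmath}
\usepackage[authoryear, round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\qed}{$\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{CDE-Iterate beyond two classes: non-convergence and the worst-case number of iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
CDE-Iterate estimates class prevalences by alternately retraining a cost-sensitive classifier and
counting its predictions. With two classes and exact Bayes classifiers, it is known to converge on every
test set. We show how far this result extends, for exact Bayes classifiers and balanced training sets.
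For every number $K\ge 3$ of classes, we construct a population with smooth positive densities for
which every number in $[0,1]$ is a limit point of the estimates of every class prevalence. If the
algorithm is stopped once two successive estimates are $\varepsilon$-close in total variation, then for
$K\ge 8$ and small $\varepsilon$ the worst-case number of iterations has exact order
$\varepsilon^{-2}\log K$. The order is $\varepsilon^{-1}$ for two classes and at least
$\varepsilon^{-3/2}$ for three. None of these examples involves any dataset shift. On test sets of $n$
instances, the worst case for fixed $K\ge8$ is $n^2$ iterations, up to logarithmic factors.
\end{abstract}

\section{Introduction}
\label{se:intro}

The task of estimating the class prevalences in an unlabelled test set is called
\textbf{quantification} \citep{Forman}. The obvious approach is to classify the test instances and count
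the predictions. This tends to fail if the classifier was trained for prevalences other than those of
the test set. A natural remedy is to retrain the classifier with costs that reflect the counts, to count
again, and to continue until the counts settle. \citet{XueWeiss} proposed this procedure under the name
\textbf{CDE-Iterate}. They suggested stopping it automatically on convergence but left open whether it
converges.

\citet{Tasche2017} answered the question for two classes. He showed by example that CDE-Iterate is not
Fisher consistent, i.e.\ it may miss the true prevalence even if the whole population is observed. But he
also proved that its estimates converge, whatever the test distribution (his Proposition~6). The proof
shows that the estimates form a monotone sequence. Hence at most $1/\varepsilon$ of the steps can be
larger than $\varepsilon$, which matters because each step requires the training of a classifier.

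With more classes there is no such ordering. In this paper, we study what remains of the two guarantees.
Like \citet{Tasche2017}, we assume that each retraining delivers the exact Bayes classifier. As in his
experiments, the training set is \textbf{balanced}, i.e.\ its $K$ classes have equal prevalences. We make
three contributions:
\begin{itemize}
\item We show that the convergence result is false for every $K\ge3$. Even if the test distribution equals
the training distribution, so that the algorithm starts from the correct answer, the estimate of each
prevalence can oscillate between 0 and 1 forever (Theorem~\ref{th:spiral}).
\item We determine, for all $K\ge8$ and all small tolerances $\varepsilon$ in total variation, the
worst-case number of iterations up to an absolute constant factor. It is $\varepsilon^{-2}\log K$, the
square of the bound that holds for the EM-algorithm under prior probability shift. For $2\le K\le 7$ we
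obtain the lower bound $\varepsilon^{-2+1/(K-1)}$ (Theorem~\ref{th:main}).
\item We transfer the lower bounds to specially chosen test sets of $n$ instances. Eight classes can
require $n^2$ retrainings up to logarithmic factors, whereas two classes never require more than about
$n/2$ (Theorem~\ref{th:sample}).
\end{itemize}

\textbf{Related work.} With Bayes classifiers, CDE-Iterate is the classification EM-algorithm of
\citet{CeleuxGovaert} for a mixture with known components. They proved that the algorithm increases the
classification likelihood and terminates on finite samples. Our upper bound combines their argument with
Pinsker's inequality. Bounds of order $\varepsilon^{-2}$ are familiar for the wider class of
difference-of-convex algorithms and are sharp there \citep{DCA}. For Lloyd's algorithm, a close relative,
\citet{Portales} prove convergence at population level under an analyticity assumption on the density.

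Our examples turn CDE-Iterate into a gradient method. Gradient methods can spiral without converging
\citep[see][]{Absil}, and recent preprints \citep{PreA, PreB} show that the order $\varepsilon^{-2}$ is
essentially optimal for finding stationary points of functions with Lipschitz gradient in a sufficiently
large fixed dimension. These results do not carry over directly. CDE-Iterate is confined to the simplex,
and its objective must come from a probability density. This constrains a mixed derivative of order $K$
of a function of $K-1$ variables. We need such a function to grow substantially along a curve on which
its gradient almost vanishes, as in the example of \citet{Whitney}, although Sard's theorem excludes
Whitney's phenomenon for functions with $K$ continuous derivatives. The solution is to build the function
from pieces that depend on only four variables each. For this we use a counter in which only nearby digits
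interact. Nested counters are a standard tool in lower bounds for local search and $k$-means
\citep{Kaznatcheev, Vattani}. We are not aware of earlier examples of non-convergence, or of superlinear
lower bounds, for CDE-Iterate.

The paper is organised as follows:
\begin{itemize}
\item In Section~\ref{se:setting}, we describe the algorithm and derive the upper bounds.
\item In Section~\ref{se:generate}, we show how to generate distributions with prescribed counts.
\item In Section~\ref{se:examples}, we present the counter-examples. Section~\ref{se:concl} concludes.
\item Appendices~\ref{se:channel} and \ref{se:paths} contain the construction behind the lower bounds.
\end{itemize}
\textbf{Notation.} The following conventions are used throughout:
\begin{itemize}
\item $\rP$, $\rQ$: Training and test distributions of the features $X$ and the class
$Y\in\{1,\ldots,K\}$. We put $d=K-1$.
\item $f_1,\ldots,f_K$: Class-conditional feature densities under $\rP$.
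\item $\|q-q'\|=\frac12\sum_i|q_i-q_i'|$: Total variation distance. The Euclidean norm is $|\cdot|$.
\item $c$, $C$: Positive constants whose values may change from line to line.
\end{itemize}

\section{CDE-Iterate with more than two classes}
\label{se:setting}

In this section, we define the algorithm and its stopping rule and record the guarantees that hold for any
number of classes.

\subsection{The algorithm}

We assume that $\rP[Y=i]=1/K$ for all $i$ and that $\sum_i f_i(X)>0$ holds $\rQ$-almost surely. Let $q$ be
a probability vector. If misclassifying an instance of class $i$ costs $q_i$, then a Bayes classifier is
\begin{equation*}
g_q(x)\ =\ \text{the least $i$ that maximises}\ q_i\,f_i(x).
\end{equation*}
Define the \textbf{count map} $\Phi$ by $\Phi_i(q)=\rQ[g_q(X)=i]$. CDE-Iterate is the recursion
\begin{equation}\label{eq:CDE}
q^{(0)}=(1/K,\ldots,1/K),\qquad q^{(k+1)}=\Phi(q^{(k)}).
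\end{equation}
For $K=2$, this is the algorithm of \citet[][Appendix~B]{Tasche2017}, up to the names of the classes. The
number of iterations at tolerance $\varepsilon\ge0$ is
\begin{equation*}
T_\varepsilon\ =\ \inf\bigl\{k\ge0:\ \|q^{(k+1)}-q^{(k)}\|\le\varepsilon\bigr\}.
\end{equation*}

\subsection{Upper bounds}

\begin{proposition}\label{pr:upper}
For $\varepsilon>0$, it holds that $T_\varepsilon\le\frac{\log K}{2\,\varepsilon^2}$. If $\rQ(X)$ is the
empirical distribution of $n$ instances, then $T_0\le1+\frac12\,n^2\log K$. For $K=2$, these bounds can be
replaced by $\frac1{2\,\varepsilon}$ and $1+\frac n2$ respectively.
\end{proposition}
\textbf{Proof.} Let
\begin{equation*}
\mathcal{L}_k\ =\ \rE_\rQ\Bigl[\log\frac{\max_i q_i^{(k)}f_i(X)}{\max_i f_i(X)}\Bigr].
\end{equation*}
Then $\mathcal{L}_0=-\log K$ and $\mathcal{L}_k\le0$. Suppose that $\mathcal{L}_k$ is finite, and bound the
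maximum in the numerator of $\mathcal{L}_{k+1}$ from below by the term with $i=g_{q^{(k)}}(X)$. With
Pinsker's inequality, this gives
\begin{equation*}
\mathcal{L}_{k+1}-\mathcal{L}_k\ \ge\ \KL(q^{(k+1)},q^{(k)})\ \ge\ 2\,\|q^{(k+1)}-q^{(k)}\|^2,
\end{equation*}
where $\KL$ is the Kullback-Leibler distance. Hence the squared steps add up to at most $\frac12\log K$. On
$n$ instances, every non-zero step after the first has size at least $1/n$. For $K=2$, the sequence
$q_1^{(k)}$ is monotone because $\Phi_1$ is non-decreasing in $q_1$ \citep[][Proposition~6]{Tasche2017}.
So the steps themselves add up to at most $1/2$. \hfill\qed

\textbf{Comparison with the EM-algorithm.} Under prior probability shift with test prevalences $q^\ast$, the
EM-algorithm \citep{Saerens} with the same start and stopping rule needs at most
$1+\sqrt{2\log K}/\varepsilon$ iterations. This follows from classical inequalities
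\citep[cf.][]{CsiszarTusnady}. Write $f_q=\sum_iq_if_i$ and $D_k=\KL(f_{q^\ast},f_{q^{(k)}})$. The EM-update
is $q_i^{(k+1)}=q_i^{(k)}\int f_i\,f_{q^\ast}/f_{q^{(k)}}$, and Jensen's inequality gives
\begin{equation*}
\KL(q^\ast,q^{(k)})-\KL(q^\ast,q^{(k+1)})\ge D_k,\qquad D_k-D_{k+1}\ge\KL(q^{(k+1)},q^{(k)}).
\end{equation*}
If the first $2k$ steps exceed $\varepsilon$, we therefore have $2\,k\,\varepsilon^2\le D_k\le(\log K)/k$.

\section{Generating distributions with prescribed counts}
\label{se:generate}

All examples of this paper are derived from one model, the multinomial logit model, in which every $q$ is a
fixed point of the count map. In this section, we show how to perturb it.

For $\theta\in\R^d$, put $\theta_K=0$ and $\sigma_i(\theta)=e^{\theta_i}/\sum_{j=1}^Ke^{\theta_j}$. Then
$\sigma$ maps $\R^d$ one-to-one onto the open simplex. Let $e_1,\ldots,e_d$ be the unit vectors and
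$e_K=-(e_1+\ldots+e_d)$. Denote by $\partial_i$ the derivative along $e_i$ and define
\begin{equation*}
D=\partial_1\,\partial_2\cdots\partial_K,\qquad \rho(x)=d!\,\prod_{i=1}^K\sigma_i(x).
\end{equation*}
If $E_1,\ldots,E_K$ are independent standard exponential variables, then $\rho$ is the density of
$(\log E_i-\log E_K)_{i\le d}$. Recovering a density from choice probabilities by mixed derivatives is well
known in discrete choice theory \citep{McFadden}. The following lemma adds a correction that removes any
dataset shift.

\begin{lemma}\label{le:realise}
Let $U\subset\R^d$ be open and non-empty. There is a number $\delta_0>0$ with the following property. For
each Schwartz function $\varphi$ on $\R^d$ with $|D\varphi|\le\delta_0\,\rho$, there is a balanced
distribution $\rP$ with smooth positive class-conditional densities on $\R^d$ such that for $\rQ=\rP$
\begin{equation}\label{eq:count}
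\Phi_i(\sigma(\theta))\ =\ \sigma_i(\theta)+\partial_i\varphi(\theta)
\qquad\text{for all}\ \theta\notin U,\ i=1,\ldots,K.
\end{equation}
\end{lemma}
\textbf{Proof.} Put $\mu_i(\psi)=\int\sigma_i(-x)\,D\psi(x)\,dx$. We claim that $\mu_1,\ldots,\mu_d$ are
linearly independent on $C_c^\infty(U)$. The function $\Lambda(x)=\log(1+\sum_{j\le d}e^{x_j})$ satisfies
$\partial_i\Lambda=\sigma_i$ for $i\le d$ and $D\Lambda=(-1)^d\rho$. Hence, if $\sum_{i\le d}v_i\,\mu_i$
vanishes on $C_c^\infty(U)$, integration by parts shows that $v\cdot\nabla\rho=0$ on $-U$. As $\rho$ is
analytic, this then holds on $\R^d$. As $\rho$ is positive and integrable, it follows that $v=0$.

Fix $\psi_1,\ldots,\psi_d\in C_c^\infty(U)$ dual to $\mu_1,\ldots,\mu_d$ and let
\begin{equation*}
\psi=\varphi-\sum_{j\le d}\mu_j(\varphi)\,\psi_j,\qquad h=\rho+(-1)^dD\psi,\qquad
f_i(x)=K\,\sigma_i(-x)\,h(x).
\end{equation*}
Since $|\mu_j(\varphi)|\le\delta_0$, we have $h\ge\rho/2$ for small $\delta_0$. We have $\mu_i(\psi)=0$ for
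$i\le d$, and also for $i=K$ because $\sum_{i\le K}\mu_i(\psi)=\int D\psi=0$. By symmetry of the $E_i$, it
holds that $\int\sigma_i(-x)\,\rho(x)\,dx=1/K$. Hence the $f_i$ are probability densities, and their
balanced mixture is $h$.

For $q=\sigma(\theta)$, the classifier $g_q$ maximises $\theta_i-x_i$. Up to a null set, $\{g_q=i\}$ is
therefore the cone $\{\theta+\sum_{j\ne i}t_j\,e_j:\ t_j\ge0\}$. The integral of $\rho$ over the cone is the
probability that $E_j\,e^{-\theta_j}$ is smallest for $j=i$, which is $\sigma_i(\theta)$. The vectors $e_j$,
$j\ne i$, have determinant $\pm1$. Integration over the $t_j$ thus shows that the integral of $(-1)^dD\psi$
over the cone is $\partial_i\psi(\theta)$. Outside $U$, this equals $\partial_i\varphi(\theta)$. \hfill\qed

\textbf{Normal training sets.} The same count maps occur for any balanced training distribution under which
$W=(\log(f_K/f_i)(X))_{i\le d}$ has a positive density $h_\rP$. An example is given by normal distributions
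with common covariance matrix and affinely independent means. Take $f_i\cdot(h/h_\rP)(W)$ as the
class-conditional test densities and leave the prevalences unchanged. Then $W$ has density $h$ under $\rQ$.
This is an `invariant density ratio'-type dataset shift in the sense of \citet{Tasche2017}.

\section{Counter-examples}
\label{se:examples}

We first show that convergence can fail. Then we show that Proposition~\ref{pr:upper} is sharp at population
level, and nearly sharp at sample level, as soon as there are eight classes.

\subsection{Three or more classes: no convergence}

\begin{theorem}\label{th:spiral}
For each $K\ge3$, there is a balanced distribution $\rP$ with smooth positive class-conditional densities on
$\R^{K-1}$ such that, for $\rQ=\rP$ and each class $i$, every number in $[0,1]$ is a limit point of the
CDE-Iterate estimates $(q_i^{(k)})_{k\ge0}$.
\end{theorem}
\textbf{Proof.} Define $v(t)\in\R^d$ by $v_i(t)=\cos(t-2\pi i/K)-\cos t$. Then $v(t)=a\cos t+b\sin t$ with
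vectors $a$ and $b$ that are linearly independent because $K\ge3$. Choose an inner product norm
$|\cdot|_\ast$ for which they are orthonormal, and put
\begin{equation*}
\xi(t)=t\,v(t)-v(1),\qquad r(\theta)=|\theta+v(1)|_\ast.
\end{equation*}
Thus $\xi$ is a spiral with $\xi(1)=0$ and $r(\xi(t))=t$ for $t>0$. Let $w(t)$ consist of the first $d$
components of $\sigma(\xi(t))$. For $0<\delta\le1$, define
\begin{equation*}
G(t)=w\bigl(t+\delta\,e^{-t^2}\bigr)-w(t),\qquad H(t)=-\int_t^\infty G(s)\cdot\xi'(s)\,ds.
\end{equation*}
Take a smooth $\zeta$ with $\zeta=0$ on $[0,1/4]$ and $\zeta=1$ on $[1/2,\infty)$ and let
\begin{equation*}
\varphi(\theta)\ =\ \zeta(r)\,\bigl(H(r)+G(r)\cdot(\theta-\xi(r))\bigr),\qquad r=r(\theta).
\end{equation*}
Since $H'=G\cdot\xi'$, we obtain $\nabla\varphi(\xi(t))=G(t)$ for $t\ge1$.

All derivatives of $\xi$ and $w$ grow at most polynomially. Hence each derivative of $\varphi$ is bounded by
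$C\,\delta\,(1+r)^Ce^{-r^2}$, with $C$ independent of $\delta$. On the other hand, $\rho\ge c\,e^{-Cr}$. For
small $\delta$, Lemma~\ref{le:realise} therefore applies with $U=\{r<1/4\}$. By \eqref{eq:count}, the
estimates stay exactly on the spiral:
\begin{equation*}
q^{(k)}=\sigma(\xi(t_k)),\qquad t_0=1,\qquad t_{k+1}=t_k+\delta\,e^{-t_k^2}.
\end{equation*}
The recursion has no fixed point, so $t_k\to\infty$. The oscillation of $w$ on $[t_k,t_{k+1}]$ is at most
$C\,t_k\,e^{-t_k^2}$ and tends to zero. Along $t=2\pi\,(l+i/K)$, $l=1,2,\ldots$, the vector $\sigma(\xi(t))$
tends to the $i$-th vertex of the simplex. Hence each sequence $(q_i^{(k)})$ has upper limit 1, lower limit 0
and increments that tend to zero. This implies the claim. \hfill\qed

\subsection{Number of iterations at population level}

Define $\gamma_K=2-\frac1{K-1}$ for $2\le K\le7$ and $\gamma_K=2$ for $K\ge8$. From now on, all constants
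are absolute.

\begin{theorem}\label{th:main}
There are constants $c,\varepsilon_0>0$ such that for all $K\ge2$ and $0<\varepsilon\le\varepsilon_0$ there is
a balanced distribution $\rP$, depending on $K$ and $\varepsilon$, for which CDE-Iterate with $\rQ=\rP$ has
\begin{equation*}
T_\varepsilon\ \ge\ c\,\varepsilon^{-\gamma_K}\log K.
\end{equation*}
For $K\le8$, the class-conditional densities can be chosen smooth and positive on $\R^{K-1}$.
\end{theorem}
By Proposition~\ref{pr:upper}, this is sharp up to the value of $c$ for $K=2$ and for all $K\ge8$. The main
work lies in the following result, which is proved in Appendices~\ref{se:channel} and \ref{se:paths}. It
allows for small errors in the counts, as needed in Section~\ref{se:sample}.

\begin{proposition}\label{pr:slow}
There are constants $c,c_1,C,\eta_0>0$ with the following property. For $2\le K\le8$ and
$0<\eta\le\eta_0$, there is a distribution $\rP$ as constructed in Lemma~\ref{le:realise}, with count map
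$\Phi$ for $\rQ=\rP$, such that for every test distribution whose count map $\widehat\Phi$ satisfies
$\|\widehat\Phi-\Phi\|\le c_1\,\eta$ on the open simplex, the estimates obey
\begin{equation*}
c\,\eta\le\|q^{(k+1)}-q^{(k)}\|\le C\,\eta\quad\text{and}\quad\min_iq_i^{(k)}\ge c
\qquad\text{for all}\ 0\le k\le c\,\eta^{-\gamma_K}.
\end{equation*}
\end{proposition}
\textbf{Proof of Theorem~\ref{th:main}.} For $K\le8$, apply Proposition~\ref{pr:slow} with
$\eta=2\,\varepsilon/c$.

For $K>8$, we run $\ell=\lfloor\log_8K\rfloor$ independent copies of the eight-class example. Class
$(i_1,\ldots,i_\ell)$ gets the density $\prod_lf_{i_l}(x_l)$ on $(\R^7)^\ell$. Each of the remaining
$K-8^\ell$ classes is concentrated on an additional point of its own, so that its estimate is always $1/K$.
On $(\R^7)^\ell$, the Bayes classifier for product costs acts on each factor separately. By induction, the
estimates of the first $8^\ell$ prevalences are therefore $\frac{8^\ell}K\,(q^{(k)})^{\otimes\ell}$, where
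$q^{(k)}$ is the eight-class sequence. Note that $8^\ell/K\ge1/8$.

Fix $k\le c\,\eta^{-2}$ and write $q=q^{(k)}$, $q'=q^{(k+1)}$. We show that taking products enlarges the step
by a factor of order $\sqrt\ell$ \citep[see][for general inequalities of this kind]{Kontorovich}. Let
$Z_1,\ldots,Z_\ell$ be independent copies of $q'_I/q_I-1$, where $I$ has distribution $q$. Then
\begin{equation*}
2\,\bigl\|(q')^{\otimes\ell}-q^{\otimes\ell}\bigr\|\ =\ \rE\Bigl|\prod_l(1+Z_l)-1\Bigr|.
\end{equation*}
The $Z_l$ have mean zero. By Proposition~\ref{pr:slow}, their variance $v$ satisfies
$c\,\eta^2\le v\le C\,\eta^2$, and $Z_l^2\le C\,v$. For $S=\sum_lZ_l$, we get $\rE[S^2]=\ell\,v$ and
$\rE[S^4]\le C\,\ell^2v^2$. H\"older's inequality gives
$\rE|S|\ge\rE[S^2]^{3/2}\,\rE[S^4]^{-1/2}\ge c\sqrt{\ell\,v}$. The remainder $\prod_l(1+Z_l)-1-S$ has second
moment $(1+v)^\ell-1-\ell\,v$, which is at most $(\ell\,v)^2$ if $\ell\,v\le1$.

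Hence the step in the $K$-class problem is at least $c\sqrt\ell\,\eta$, provided that $\sqrt\ell\,\eta$ is
below a small constant. Choose $\eta=C\,\varepsilon/\sqrt\ell$ with $C$ large, and then $\varepsilon_0$ small.
It follows that $T_\varepsilon\ge c\,\eta^{-2}\ge c\,\varepsilon^{-2}\log K$. \hfill\qed

\subsection{Number of iterations at sample level}
\label{se:sample}

The counts on a random sample have errors of order $n^{-1/2}$, which is too large for our purpose. We
select the instances by means of the following theorem of \citet{BeckFiala}. Suppose that the elements of
a finite set have weights in $[0,1]$ and that each element belongs to at most $t$ members of a family of
subsets. Then one can select elements such that, in every member of the family, the number of selected
elements differs from the total weight by at most $t$.

\begin{theorem}\label{th:sample}
There are constants $c,n_0>0$ such that for all $K\ge3$ and $n\ge n_0$ there are a balanced training
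distribution and a test set of $n$ instances with
\begin{equation*}
T_0\ \ge\ c\,\Bigl(\frac n{(\log n)^{2\min(K,8)-2}}\Bigr)^{\gamma_K}.
\end{equation*}
In particular, $T_0\ge c\,n^{3/2}/(\log n)^6$ for $K=3$ and $T_0\ge c\,n^2/(\log n)^{28}$ for $K\ge8$.
\end{theorem}
\textbf{Proof.} Let $K\le8$ and consider a distribution from Lemma~\ref{le:realise}. For $q$ in the open
simplex, the region $\{g_q=i\}$ is an orthant in the $d$ coordinates $x_j-x_i$, $j\ne i$. These regions form
a class of finite Vapnik-Chervonenkis dimension. Hence there are $n^3$ points, without ties in any of the
coordinates, whose empirical distribution matches the probabilities of all regions within $C/n$
\citep[][Chapters~12 and 13]{Devroye}.

For each $i$, rank the points in each of the $d$ coordinates and form all products of dyadic intervals of
ranks, including the full set. Each point lies in at most $C(\log n)^d$ of these boxes. The points of each
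region form a disjoint union of at most $C(\log n)^d$ boxes. Apply the theorem of Beck and Fiala with all
weights equal to $n^{-2}$. Then add or delete at most $C(\log n)^d$ points in order to have exactly $n$. The
count map of the resulting test set satisfies $\|\widehat\Phi-\Phi\|\le C(\log n)^{2d}/n$, where $C$ does not
depend on the distribution. Now apply Proposition~\ref{pr:slow} with $\eta=C(\log n)^{2d}/(c_1\,n)$.

For $K>8$, add classes that are concentrated on points outside $\R^7$. They are never predicted on the test
set and do not affect the other predictions. \hfill\qed

\section{Conclusions}
\label{se:concl}

We have shown that the convergence of CDE-Iterate is a property of the two-class problem. With three classes,
the estimates can fail to converge in the absence of any dataset shift. A stopping rule based on the size of
the steps still terminates, but a small step is no evidence that the estimates have settled. From eight
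classes on, the number of retrainings before such a rule applies can be of order $\varepsilon^{-2}\log K$, and
of no larger order.

These are worst-case results. The distributions and test sets are constructed for the purpose, and the
constants in the lower bounds are very small. So the results exclude better general guarantees without
predicting typical running times. For $3\le K\le7$, we have not determined the exact exponent, which lies
between $2-1/(K-1)$ and $2$.

\appendix

\section{Making CDE-Iterate follow a lattice path}
\label{se:channel}

In this section, we reduce Proposition~\ref{pr:slow} to the construction of long lattice paths. Throughout,
$d\le7$, $R$ is a large integer, and no constant depends on $R$.

\textbf{Interpolation.} Fix a smooth even function $\beta:\R\to[0,1]$ with $\beta=1$ on $[-1/3,1/3]$,
$\beta=0$ outside $(-2/3,2/3)$ and $\sum_{l\in\Z}\beta(y-l)=1$. For a vector $x$, put
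$\beta(x)=\prod_a\beta(x_a)$. For a function $F$ on $\Z$, put $\widetilde F(y)=\sum_l\beta(y-l)\,F(l)$. Note
that $\widetilde F(y)=F(l)$ if $|y-l|\le1/3$.

\textbf{The tube around a path.} A path is a sequence $z_0,\ldots,z_N$ of distinct points of
$\Z^d\cap[0,R]^d$ with $|z_{t+1}-z_t|=1$. Interpolate it linearly in $t$ and convolve with a fixed smooth even
probability density on $[-1/10,1/10]$. This gives a smooth curve $\Gamma:[1,N-1]\to[0,R]^d$ with
$1/\sqrt2\le|\Gamma'|\le1$. Edges without a common endpoint are at distance at least 1, and there are only
finitely many shapes of corners. By the tubular neighbourhood theorem, there is therefore a constant
$r_0\in(0,1/10)$ such that the following statements hold on the set $\mathcal U$ of points at distance less
than $r_0$ from $\Gamma([2,N-2])$:
\begin{itemize}
\item Each $x$ has a unique nearest point $\Gamma(\tau(x))$ on the curve. The functions $\tau$ and
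$V(x)=|x-\Gamma(\tau(x))|^2$ are smooth, the second derivatives of $V$ are bounded by $C$, and
\begin{equation}\label{eq:tube}
c\le|\nabla\tau|\le C,\qquad\nabla\tau\cdot\nabla V=0,\qquad|\nabla V|^2=4\,V.
\end{equation}
\item For $z\in\Z^d$, we have $\beta(x-z)\ne0$ only if $z=z_t$ for some $0<t<N$. Indeed, $x$ is within
distance $1/5$ of an edge, and $z$ must be an endpoint of this edge.
\item If $\beta(x-z_t)\ne0$, then
\begin{equation}\label{eq:template}
\tau(x)=t+\tau_t(x-z_t),\qquad V(x)=|x-z_t|^2+V_t(x-z_t).
\end{equation}
Here $\tau_t$ and $V_t$ come from a fixed finite list of smooth functions on $\R^d$. They are determined by the
steps into and out of $z_t$ and depend only on the coordinates changed by these steps. Indeed, the nearest
point has $|\tau(x)-t|<9/10$, and this part of $\Gamma-z_t$ is determined by the two steps and lies in their
span.
\end{itemize}

\begin{definition}\label{de:order}
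A multi-index $\alpha$ is admissible if all its entries are at most 1, except possibly for one entry equal
to 2. A smooth function $F$ on $\R^d$ has order $p$ if $|\partial^\alpha F|\le C\,R^{p-|\alpha|}$ for all
admissible $\alpha$. A path has order $p$ if $\tau$ and $V$ coincide on $\mathcal U$ with functions of
order $p$.
\end{definition}
If $F$ depends on only $l$ coordinates, then only derivatives with $|\alpha|\le l+1$ need to be checked. The
following lemma is proved in Appendix~\ref{se:paths}.

\begin{lemma}\label{le:paths}
Let $R=10^{J+7}$ with an integer $J\ge1$.
\begin{itemize}
\item[a)] For $d\le6$, there is a path of order $d+1$ with $N=R^d-1$.
\item[b)] For $d=7$, there is a path of order $6$ with $N\ge10^{6J}=c\,R^6$.
\end{itemize}
\end{lemma}

\textbf{Proof of Proposition~\ref{pr:slow}.} Take a path from Lemma~\ref{le:paths} and denote its order by
$p\ge2$. Choose $R$ such that $\eta\le R^{1-p}\le10^6\,\eta$. Let $x^{(0)}=\Gamma(N/2)$, and let $\zeta$ be
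smooth, equal to 1 on $[-2,2]^d$ and zero outside $[-3,3]^d$. For small constants $\kappa,\delta\in(0,1)$,
define
\begin{equation*}
\Psi=\kappa\,\tau-V,\qquad\varphi(\theta)=\delta\,R^{-p}\,\zeta(\theta)\,\Psi(x^{(0)}+R\,\theta),
\end{equation*}
using the extensions of $\tau$ and $V$ to $\R^d$. As
$D=-\sum_{a\le d}\partial_a\,\partial_1\cdots\partial_d$, Leibniz' rule expresses $D\varphi$ by admissible
derivatives of $\Psi$. Hence $|D\varphi|\le C\,\delta$. Since $\rho\ge c$ on $[-3,3]^d$,
Lemma~\ref{le:realise} applies for small $\delta$, with $U$ the complement of this cube. This defines $\rP$.

Write an estimate as $q=\sigma(\theta)$ and put $x=x^{(0)}+R\,\theta$. Suppose that
\begin{equation}\label{eq:inside}
x\in\mathcal U,\qquad V(x)\le r_0^2/4,\qquad 3\le\tau(x)\le N-3.
\end{equation}
This is true at the start. It implies $\theta\in(-2,2)^d$ and hence $\min_iq_i\ge c$. By \eqref{eq:count}, the
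next estimate $q'$ satisfies
\begin{equation*}
(q'_a-q_a)_{a\le d}\ =\ \delta\,R^{1-p}\,\bigl(\nabla\Psi(x)+e\bigr),\qquad|e|\le C\,c_1/\delta.
\end{equation*}
By \eqref{eq:tube}, we have $c_0\,\kappa\le|\nabla\Psi|\le C$ for a constant $c_0>0$. We choose $c_1$ last, and
so small that $|e|\le c_0\,\kappa/2$. Then the step has the size claimed in the proposition.

It remains to show that \eqref{eq:inside} persists. The vector $\theta$ is the gradient of
$\sum_{i\le K}q_i\log q_i$ with respect to $(q_1,\ldots,q_d)$. For small $\delta$, the segment from $q$ to $q'$
lies in a fixed compact subset of the open simplex. Averaging the Hessian over the segment, we obtain
\begin{equation*}
x'-x\ =\ \lambda\,M\,\bigl(\kappa\,\nabla\tau(x)-\nabla V(x)+e\bigr),\qquad\lambda=\delta\,R^{2-p}\le\delta,
\end{equation*}
where $M$ is symmetric with eigenvalues in $[c,C]$. In particular, $|x'-x|\le C\,\lambda$. For small $\delta$,
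the segment from $x$ to $x'$ thus lies in $\mathcal U$. Taylor's formula and \eqref{eq:tube} give
\begin{equation*}
V(x')\le(1-c\,\lambda)\,V(x)+C\,\lambda\,(\kappa+\delta),\qquad|\tau(x')-\tau(x)|\le C\,\lambda,
\end{equation*}
with $c$ and $C$ independent of $\kappa$ and $\delta$. If $C\,(\kappa+\delta)\le c\,r_0^2/4$ and
$c\,\delta\le1$, then $V(x')\le r_0^2/4$. Hence \eqref{eq:inside} can fail only after $\tau$ has moved from
$N/2$ out of $[3,N-3]$. This takes at least $c\,N\,R^{p-2}$ iterations. In case a), the number is at least
$c\,R^{2d-1}\ge c\,\eta^{-2+1/d}$. In case b), it is at least $c\,R^{10}\ge c\,\eta^{-2}$. \hfill\qed

\section{Construction of the paths}
\label{se:paths}

\subsection{Proof of Lemma~\ref{le:paths}~a)}

Traverse $\{0,\ldots,R-1\}^d$ back and forth, row by row. Coordinate 1 moves fastest, and coordinate $a$ moves
upwards if and only if $z_{a+1}+\ldots+z_d$ is even. Let $s(l)=(-1)^l$ and
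$w(l)=\min(\max(l,0),R-1)-\frac{R-1}2$. The point $z$ is visited at time
\begin{equation*}
t(z)\ =\ \frac N2+\sum_{a=1}^dR^{a-1}\,w(z_a)\prod_{b>a}s(z_b).
\end{equation*}
By \eqref{eq:template}, on $\mathcal U$ we have
\begin{align*}
\tau(x)&=\frac N2+\sum_{a=1}^dR^{a-1}\,\widetilde w(x_a)\prod_{b>a}\widetilde s(x_b)
+\sum_t\beta(x-z_t)\,\tau_t(x-z_t),\\
V(x)&=\sum_t\beta(x-z_t)\,\bigl(|x-z_t|^2+V_t(x-z_t)\bigr).
\end{align*}
The sums over $t$ have bounded derivatives on $\R^d$ and hence order $d+1$. Consider a non-zero admissible
derivative of the $a$-th term of the remaining sum. If $\alpha_a=0$, it is bounded by $C\,R^a$, and
$|\alpha|\le d-a+1$. If $\alpha_a>0$, it is bounded by $C\,R^{a-1}$ because $w$ has increments at most 1, and
$|\alpha|\le d-a+2$. In both cases, the bound is at most $C\,R^{d+1-|\alpha|}$. \hfill\qed

\subsection{Proof of Lemma~\ref{le:paths}~b)}

The path in a) falls short by a factor $R$ because its order exceeds the exponent of its length by one. We now
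construct a path whose next step can be read from four of its seven coordinates.

\textbf{Step 1: The counter.} Let $m=10^6+2$. The counter has digits $b_1,\ldots,b_J\in\{0,\ldots,m\}$, all
zero at the start. We index the seven coordinates modulo 7 and represent the digits by the point
\begin{equation*}
z_a\ =\ \sum_{j\equiv a\ (\mathrm{mod}\ 7)}10^j\,b_j\ \in\ [0,R].
\end{equation*}
A \textbf{move} of digit $i$ from $b$ to $b'=b\pm1$ is carried out as $10^i$ unit steps in coordinate $i$. The
move is \textbf{interior} if $b,b'\in\{1,\ldots,m-1\}$. A \textbf{sweep} of digit $i$ takes it from $0$ to $m$,
or from $m$ to $0$, in $m$ moves. If $i>1$, each of the $m-2$ interior moves is followed by a sweep of digit
$i-1$. Our path is one sweep of digit $J$. The number $L_i$ of unit steps in a sweep of digit $i$, including
the nested sweeps, satisfies
\begin{equation*}
L_0=0,\qquad L_i=m\,10^i+10^6L_{i-1},\qquad\text{hence}\quad10^{6i}\le L_i\le11\cdot10^{6i}\quad\text{for}\ i\ge1.
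\end{equation*}
Thus $N=L_J$ is as claimed.

Let $\chi$ be the indicator function of $\{1,\ldots,m-1\}$, and now let $s$ be the indicator function of
$\{2,4,\ldots,m-2\}$. A move changes the value of $s$ if and only if it is interior. Put formally
$b_{J+1}=b_{J+2}=2$. During a move of digit $i$ from $b$ to $b'$, the following statements hold:
\begin{itemize}
\item[(I)] $\chi(b_j)=1$ for $j>i$. For $j\ge i$, the current sweep of digit $j$ ends at $m\,s(b_{j+1})$.
\item[(II)] $b_{i-1}=m\,s(b)$ if $i>1$, and $b_j=0$ for $j\le i-2$.
\end{itemize}
Both follow by induction over the nested sweeps. A sweep of digit $i$ starts with $s(b_i)=0$ and all lower
digits zero. Each interior move changes $s(b_i)$, and the ensuing sweep takes digit $i-1$ to $m\,s(b_i)$ and
returns the digits below it to zero. Since $s(0)=s(m)=0$, all lower digits are zero again at the end.

For $x\in\R^7$ and $j\le J$, define the \textbf{reading} $y_j\in[0,10^7)$ as $10^{-j}x_j$ modulo $10^7$, where
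the index of $x_j$ is taken modulo 7. Put $y_{J+1}=y_{J+2}=2$. On the path, the digits below $j$ that share
its coordinate contribute at most $m/(10^7-1)<1/9$ to $y_j$. Suppose that the move of digit $i$ starts at time
$t_0$, has direction $\omega=b'-b$, and contains the step from $z_t$ to $z_{t+1}$. By (II), the readings at
$z_t$ satisfy
\begin{equation}\label{eq:read}
\begin{aligned}
y_i&=b+\omega\,10^{-i}(t-t_0), &&\text{where}\ 0\le t-t_0<10^i,\\
y_j&=b_j, &&\text{if}\ j\le i+2\ \text{and}\ j\not\equiv i,\\
y_j&\in[b_j,\,b_j+1/9], &&\text{if}\ j>i.
\end{aligned}
\end{equation}
The readings $y_{i-7},y_{i-14},\ldots$ are corrupted by the move. The next two steps are arranged so that this
does no harm.

\textbf{Step 2: Four coordinates identify the move.} We say that a lattice point \textbf{signals} digit
$j\le J$ if its readings satisfy three conditions:
\begin{itemize}
\item[1)] $y_{j+1}$ and $y_{j+2}$ belong to $\{1,\ldots,m-1\}$.
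\item[2)] If $s(y_{j+1})=1$, then $0\le y_j<m$, and we put $\hat b=\lfloor y_j\rfloor$. If $s(y_{j+1})=0$,
then $0<y_j\le m$, and we put $\hat b=\lceil y_j\rceil$.
\item[3)] If $j>1$, then $y_{j-1}=m\,s(\hat b)$.
\end{itemize}
By (I), (II) and \eqref{eq:read}, the point $z_t$ signals the moving digit $i$, with $\hat b=b$. It signals no
other digit $j$:
\begin{itemize}
\item If $j\ge i+2$, then $1\le y_{j-1}<m$, so 3) fails.
\item If $j=i+1$, then $\hat b=b_{i+1}$. But $y_i$ has not yet reached the end $m\,s(b_{i+1})$ of its sweep, so
3) fails.
\item If $j=i-1$, then 1) forces $y_i=b$. As $y_j=m\,s(b)$, condition 2) fails.
\item If $j\le i-2$ and $j+1\not\equiv i$, then $y_{j+1}\in\{0,m\}$. If $j\le i-2$ and $j+1\equiv i$, then
$j+2\le i-6$ and $y_{j+2}=0$. In both cases, 1) fails.
\end{itemize}
Let $\pi_a$ be the projection onto the coordinates $a-1,a,a+1,a+2$. For $j\equiv a$, the three conditions
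involve only these coordinates. Hence, for $t<N$, the projection $\pi_az_t$ determines whether the step out of
$z_t$ changes coordinate $a$. If so, it also determines $i$, $\omega$, $b$, $t-t_0$ and the value of coordinate
$a$ at time $t_0$.

In that case and for $t>0$, the projection also determines the step into $z_t$. If $t=t_0$ and the move is the
first of its sweep, this is a step of digit $i+1$, upwards if and only if $s(y_{i+2})=1$. If $t=t_0$, $i>1$ and
the move is neither the first nor the second of its sweep, it is a step of digit $i-1$, upwards if and only if
$y_{i-1}=m$. Otherwise it equals the step out of $z_t$.

\textbf{Step 3: The remaining time.} For $0\le l\le m$, let
\begin{equation*}
F_j(l)\ =\ \sum_{\nu=0}^{l-1}\bigl(10^j+L_{j-1}\,\chi(\nu)\,\chi(\nu+1)\bigr).
\end{equation*}
This is the number of steps which a sweep of digit $j$ spends on its moves between $0$ and $l$ and on the
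sweeps that follow these moves. In particular, $F_j(m)=L_j$. Extend $\chi$, $s$ and $F_j$ by zero to
$\{0,\ldots,10^7-1\}$ and then periodically to $\Z$. Define the smooth functions $A=\sum_{j=1}^JA_j$ and
\begin{equation*}
A_j(x)\ =\ \widetilde\chi(y_{j+2})\,\Bigl(\widetilde s(y_{j+1})\,\bigl(L_j-\widetilde F_j(y_j)\bigr)
+\bigl(\widetilde\chi(y_{j+1})-\widetilde s(y_{j+1})\bigr)\,\widetilde F_j(y_j)\Bigr).
\end{equation*}
Each $A_j$ depends on at most three coordinates. Its non-zero admissible derivatives therefore have
$|\alpha|\le4$. They are bounded by $C\,L_j\,10^{-j|\alpha|}\le C\,10^{j(6-|\alpha|)}$. Summing this geometric
series shows that $A$ has order 6.

Now let $z_t$ be as in \eqref{eq:read} and let $\beta(x-z_t)\ne0$. Put
$u=\omega\,10^{-i}\,(x-z_{t_0})_i\in[-1/10,11/10]$ and $S=\beta(u-1)$. For any of the above functions $F$ on
$\Z$, we have $\widetilde F(y_i)=(1-S)\,F(b)+S\,F(b')$. If $j>i$ or $j\not\equiv i$, then $y_j$ is within
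$1/9+1/10<1/3$ of $b_j$ modulo $10^7$, so that $\widetilde F(y_j)=F(b_j)$. Let $\iota=1$ if the move is interior
and $\iota=0$ otherwise. From (I) and (II), we obtain:
\begin{itemize}
\item For $j>i$, $A_j(x)$ is the number of steps of the current sweep of digit $j$ that remain after the
current sweep of digit $j-1$.
\item $A_i(x)$ is the number of steps of the current sweep of digit $i$ that remain at time $t_0$, minus
$(10^i+\iota\,L_{i-1})\,S$.
\item For $i>1$, $A_{i-1}(x)=\iota\,L_{i-1}\,S$. Indeed, $F_{i-1}(b_{i-1})=L_{i-1}\,s(b)$. So the bracket in
$A_{i-1}$ equals $0$ at $y_i=b$ and $\iota\,L_{i-1}$ at $y_i=b'$.
\item For $j\le i-2$, $A_j(x)=0$. As in Step~2, either $\widetilde\chi(y_{j+1})=\widetilde s(y_{j+1})=0$ or
$\widetilde\chi(y_{j+2})=0$.
\end{itemize}
The terms with $L_{i-1}$ cancel, and we get $A(x)=N-t_0-10^iS$. Equivalently,
\begin{equation}\label{eq:time}
t\ =\ N-A(x)+B_t(x),\qquad\text{where}\quad B_t(x)=t-t_0-10^i\,\beta(u-1).
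\end{equation}
The function $B_t$ depends only on the moving coordinate, and it is bounded by $C\,R$ together with its
derivatives. By Step~2, it is determined by $z_t$. So \eqref{eq:time} shows that $z_t$ determines $t$ for $t<N$.
Moreover, $y_J=m$ holds only at $z_N$. Hence the points of the path are distinct, as required.

\textbf{Step 4: The extensions.} By \eqref{eq:template} and \eqref{eq:time}, on $\mathcal U$ we have
\begin{align*}
\tau(x)&=N-A(x)+\sum_t\beta(x-z_t)\,\bigl(B_t(x)+\tau_t(x-z_t)\bigr),\\
V(x)&=\sum_{a=1}^7\sum_{l\in\Z}\beta(x_a-l)\,(x_a-l)^2+\sum_t\beta(x-z_t)\,V_t(x-z_t).
\end{align*}
The function $N-A$ has order 6. So has the double sum, which consists of periodic functions of one coordinate.

Write either of the two remaining sums as $\sum_t\beta(x-z_t)\,W_t(x)$. Let $\mathcal Y_a$ be the set of the
projections $\pi_az_t$ for those $0<t<N$ at which the step out of $z_t$ changes coordinate $a$. By Step~2, for
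each $0<t<N$ there is exactly one $a$ with $\pi_az_t\in\mathcal Y_a$. For this $a$, the function $W_t$ depends
only on $\pi_ax$ and is determined by $y=\pi_az_t$. Denote it by $W_{a,y}$. Now
$\beta(\pi_ax-y)=\sum_{z:\,\pi_az=y}\beta(x-z)$, and on $\mathcal U$ only points of the path contribute to this
sum. Therefore,
\begin{equation*}
\sum_t\beta(x-z_t)\,W_t(x)\ =\ \sum_{a=1}^7\ \sum_{y\in\mathcal Y_a}\beta(\pi_ax-y)\,W_{a,y}(\pi_ax),
\qquad x\in\mathcal U.
\end{equation*}
We use the right-hand side as the extension to $\R^7$. Each inner sum has at most 16 non-zero terms at any
point and depends on four coordinates. Its non-zero admissible derivatives thus have $|\alpha|\le5$ and are
bounded by $C\,R\le C\,R^{6-|\alpha|}$. Hence the path has order 6. \hfill\qed

\end{document}
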